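# The Least Gain for Prescribed-Time Stabilization and Newton Extremum Seeking using Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delays combined with bounded time-periodic gains can drive a system to the origin in prescribed time. Espitia, Poveda and Krstic built a Newton extremum seeking (ES) scheme on this mechanism. We determine how small such gains can be. Consider a controllable and observable linear plant of order $n$ with first nonzero Markov parameter $CA^{d-1}B$, and fix a deadline $T$. As the delay $r$ tends to zero, the least gain with which $u(t)=K(t)y(t-r)$ meets the deadline is asymptotic to $(d/(er))^d/\|CA^{d-1}B\|$. Suppose also that the plant has one input, and that $d\ge2$, $\operatorname{rank}C\ge2$ or $n=1$. We then find the exact gain threshold for all small $r$, and show that the deadline multiplies it by $1+n^2\pi^2r^2/(2dT^2)+o(r^2)$. For the ES scheme with a scalar quadratic map, and any feedback delay at least as long as the map delay, we characterize the gain bounds that permit some finite settling time. The gains can be smooth and periodic, but real-analytic periodic gains with constant pointwise delays never settle a linear plant.

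## I. Introduction

### A. Literature on prescribed-time control and ES

Prescribed-time (PT) control asks for convergence by a deadline that does not depend on the initial condition. The designs of [2] for regulation and of [3] for ES use gains that blow up at the deadline. Without memory, some singularity is unavoidable: a trajectory with $|\dot x(t)|\le L(t)|x(t)|$ cannot reach the origin while $\int L$ is finite. The consequences of this fact are developed in [4].

### B. Literature on delays with time-periodic gains

All solutions of a linear delay equation with bounded coefficients can vanish in finite time [5], [6, Chapter 3]. This became a feedback design in [7], in the act-and-wait method [8], and in periodic delayed feedback [9]. Zhang and Fridman [10] recently obtained such designs for every controllable and observable plant from output measurements alone. Espitia, Poveda and Krstic [1] brought the mechanism to ES, under the name KHV PT-ES.

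These works replace a singular gain by a finite gain and a delay. A lower bound on the settling time under input delay is given in [9]. We know of no result that determines the least gain.

### C. Literature on small delays

The constant $1/e$ is classical in Ryabov's theory of special solutions [11]. Both $1/e$ and $(d/e)^d$ are classical in oscillation theory [12]. Our leading-order lower bounds use the weighted-norm argument of that literature. The new points are that these constants are attained by feedbacks that annihilate *all* solutions of a general plant, and that the cost of the deadline can be computed.

We borrow three further ideas. The second-order lower bound adapts the eigenvalue asymptotics of truncated convolutions [13], [14]. The matching construction is a slow passage through a saddle-node bottleneck, as in [15]. Nearly impulsive periodic gains appear in [16].

### D. Contributions

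1. Theorem 1 gives the least gain to leading order as $r\to0$, for every controllable and observable plant. Nonlinear or distributed feedback with the same memory cannot improve it.
2. Theorem 2 treats single-input plants with $d\ge2$, $\operatorname{rank}C\ge2$ or $n=1$, which includes all single-input state feedback. For small $r$ it gives the exact threshold and the sharp second-order cost of the deadline.
3. Theorem 3 gives the exact set of gain bounds for which the scalar scheme of [1] keeps its convergence property, with the settling time left free. With our gains, the property holds semi-globally and on an infinite horizon. Both extensions are left open in [1, Section IV-C].
4. Theorem 4 shows that periodic gains that settle a linear plant through constant pointwise delays cannot be real-analytic.

### E. Organization

Section II states the problem and the key idea. Section III constructs the gains. Section IV contains the main results, Section V evaluates them on examples, and Section VI concludes. Two technical proofs are in the Appendix.

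**Notation:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. We write $\partial$ for differentiation and $\operatorname{supp}$ for the closed support. Smooth means $C^\infty$. Time measured in units of the delay is $\tau=t/r$.

## II. Preliminaries and problem description

### A. Preliminaries on KHV prescribed-time Newton ES

A quadratic map with unknown maximizer $\theta^\star$ and unknown Hessian $H^\star<0$ is measured with a known delay $D\ge0$:
$$y_Q(t)=y^\star+\tfrac{H^\star}{2}\big(\hat\theta(t-D)+a\sin\omega t-\theta^\star\big)^2 .$$
Let $a>0$, $M(t)=\frac2a\sin\omega t$ and $N(t)=\frac{16}{a^2}(\sin^2\omega t-\frac12)$. With general gains $k_0,k_1,k_2$ and feedback delay $r>0$, the scheme of [1] is
$$\begin{aligned}
\dot{\hat\theta}&=z,\\
\dot z&=-k_1(t)z(t-r)+k_0(t)\big[\hat\theta(t-D)-\hat\theta(t-r)-\Gamma My_Q\big],\\
\dot\Gamma&=k_2(t)\Gamma^2\big[\hat H(t-2r)-Ny_Q\big],\\
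\dot{\hat H}&=-k_2(t)\big[\hat H(t-2r)-Ny_Q\big].
\end{aligned}\tag{1}$$
As in [1], we take $\Gamma(0)=1/\hat H(0)$, so that $\Gamma=1/\hat H$ along the solution. The gains of [1], where $r$ is called $T$, are built from $\sin^2$ pulses. Their peak values $\Lambda_i=\max|k_i|$ satisfy
$$r^2\Lambda_0=2\pi,\qquad r\Lambda_1=4,\qquad 2r\Lambda_2=2.\tag{2}$$
In the errors $\tilde\theta=\hat\theta-\theta^\star$ and $\tilde H=\hat H-H^\star$, the averaged system is
$$\begin{aligned}
\dot{\tilde\theta}&=z,\qquad \dot{\tilde H}=-k_2(t)\tilde H(t-2r),\\
\dot z&=-k_1(t)z(t-r)-k_0(t)\Big[\tilde\theta(t-r)-\frac{\tilde H}{H^\star+\tilde H}\,\tilde\theta(t-D)\Big].
\end{aligned}\tag{3}$$
The design of (1) thus rests on settling a single and a double integrator by delayed feedback. We study this problem for a general plant.

### B. The least gain

Consider the controllable and observable plant
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\tag{4}$$
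with transfer matrix $G(s)=C(sI-A)^{-1}B$. Let $d\ge1$ be the least integer with $CA^{d-1}B\neq0$, and put $b=\|CA^{d-1}B\|$. The feedback is
$$u(t)=K(t)y(t-r),\qquad t\ge0,\tag{5}$$
with $K$ bounded and measurable. We say that $K$ *settles the plant by time $T$* if $x(t)=0$ for all $t\ge T$ and every continuous initial history. The *least gain* is
$$\Lambda(r,T)=\inf\Big\{\sup_t\|K(t)\|:\ K\text{ settles the plant by time }T\Big\}.$$

### C. Key idea: sweeping through all decay rates

Suppose that a scalar function $\varphi$ equals $1$ on $[-r,0]$, satisfies $|\dot\varphi(t)|\le\Lambda|\varphi(t-r)|$ on $[0,t_1]$, and vanishes at $t_1$. Let $w>0$ be the supremum of $e^{t/r}|\dot\varphi(t)|$ on $[0,t_1]$. Integrating backward from $t_1$ gives $e^{t/r}|\varphi(t-r)|\le wr(e-e^{-t_1/r})$ on $[0,t_1]$. Hence $w<er\Lambda w$, that is,
$$r\Lambda>1/e.\tag{6}$$

To see why (6) is sharp, note that sustaining the decay $e^{-\gamma t/r}$ takes the gain $\gamma e^{-\gamma}/r$. This is small for slow decay, and also for very fast decay, because the delayed signal then dominates the current one. We can therefore raise $\gamma$ slowly past the maximum of $\gamma e^{-\gamma}$, and cut the signal off once $\gamma$ is large.

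In general, let $P$ be a real polynomial and $Z$ a vector of real polynomials. Define
$$F(\gamma)=\frac{e^{-\gamma}|P(-\gamma)|}{|Z(-\gamma)|},\qquad \rho_\psi(\tau)=\frac{|P(\partial)\psi(\tau)|}{|Z(\partial)\psi(\tau-1)|}.$$
An upper bound on $\rho_\psi$ always includes the assertion that its denominator is nonzero.

**Lemma 1.** *Assume $Z(-\gamma)\ne0$ for $\gamma\ge0$.*

*(a) If $F<\lambda$ on $[0,\infty)$, there is a smooth nonincreasing $\psi$, equal to $1$ for $\tau\le0$ and to $0$ for large $\tau$, with $\rho_\psi<\lambda$ on $\operatorname{supp}\psi$.*

*(b) If $F<\lambda$ on $[0,\frac12]$, the same holds with $\psi=ce^{-\tau/2}$ for large $\tau$, where $c>0$.*

*Proof.* Let $\psi(\tau)=\exp(-\int_0^\tau\gamma)$. Suppose that $\gamma(\cdot)$ ranges in a compact interval on which $Z(-\gamma)\neq0$, and that its derivatives, up to the degrees of $P$ and $Z$ and at least the first, are $O(\eta)$. Then $\psi^{(j)}=((-\gamma)^j+O(\eta))\psi$ and $\psi(\tau-1)=e^{\gamma(\tau)+O(\eta)}\psi(\tau)$. For small $\eta$ this gives
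$$\rho_\psi(\tau)=F(\gamma(\tau))+O(\eta).\tag{7}$$
Raising $\gamma$ slowly from $0$ to $\frac12$ proves (b).

For (a), raise $\gamma$ slowly from $0$ to a constant $\beta\ge1$, reached by time $\tau_1-1$. Multiply $\psi$ by $\chi_0(\tau-\tau_1)$, where $\chi_0$ is a fixed smooth nonincreasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac12,\infty)$. On $[\tau_1,\tau_1+\frac12]$ the denominator of $\rho_\psi$ is unaffected, so there
$$\rho_\psi\le c_0\,\beta^{\deg P}e^{-\beta}/|Z(-\beta)|,\tag{8}$$
with $c_0$ independent of $\beta$. Choose first $\beta$ large and then $\eta$ small. ∎

## III. Design of gains near the threshold

### A. From trajectories to feedback

A *motion* is a smooth solution $(x,u)$ of (4) on $\mathbb R$ with $u=0$ for $t\le0$. It is *$\Lambda$-admissible* if
$$|u(t)|<\Lambda|y(t-r)|\qquad\text{for all }t\in\operatorname{supp}u.$$
It *annihilates* $x(0)$ in time $S$ if $x$ and $u$ vanish for $t\ge S$. Nonzero multiples of admissible motions are admissible.

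**Lemma 2.** *Suppose every nonzero state is annihilated by a $\Lambda$-admissible motion. Then a smooth periodic $K$, with $\|K\|<\Lambda$ and $K=0$ on $[0,r]$, settles the plant within one period. If all annihilation times are at most $S$, the period is at most $n(S+r)$.*

*Proof.* Put $t_0=0$. Given $t_j$, set $K=0$ on $[t_j,t_j+r]$. The values $x(t_j+r)$, over all initial histories, form a subspace $E_j$. The history at that time is the free motion through $x(t_j+r)$, so this vector determines the future linearly.

If $E_j\ne\{0\}$, choose a motion $(\bar x,\bar u)$ that annihilates a nonzero element of $E_j$ in time $S_j$. For $0\le t\le S_j$ put
$$K(t_j+r+t)=\frac{\bar u(t)\,\bar y(t-r)^\top}{|\bar y(t-r)|^2}$$
on $\operatorname{supp}\bar u$, and zero elsewhere. This gain is smooth and has norm below $\Lambda$. The closed loop reproduces the chosen motion. With $t_{j+1}=t_j+r+S_j$, we obtain $\dim E_{j+1}<\dim E_j$.

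Hence $E_j=\{0\}$ for some $j\le n$, and every solution vanishes on $[t_j,t_j+r]$. Extend $K$ with period $t_j$. ∎

### B. Steering to a state that can be annihilated

Call the plant *regular* if $d\ge2$ or $\operatorname{rank}C\ge2$.

**Lemma 3.** *Let $S>0$, and let $x_r\to x_*\ne0$ as $r\to0$. For all small $r$, every unit vector is steered to $x_r$ at time $S$ by a $\Lambda$-admissible motion with $\operatorname{supp}u\subset(0,S-r)$. For a regular plant, $\Lambda$ can be taken independent of $r$. Otherwise one can take $\Lambda=\lambda/(br)$, for any fixed $\lambda>1/e$.*

*Proof.* See Appendix A. ∎

The next lemma transfers the profiles of Lemma 1 to the plant.

**Lemma 4.** *Let $\psi$ be smooth, equal to $1$ for $\tau\le0$ and to $ce^{-\tau/2}$ for $\tau\ge L$, where $c\ge0$. Let $v$ be a unit vector with $|CA^{d-1}Bv|=b$. For small $r$,*
$$u(t)=r^{-d}\psi^{(d)}(t/r)\,v,\qquad x(t)=-\int_t^\infty e^{A(t-s)}Bu(s)\,ds$$
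*is a motion, and $x=(-\frac1{2r}I-A)^{-1}Bu$ for $t\ge rL$. As $r\to0$, we have $x(0)\to A^{d-1}Bv\ne0$, and $|y(r\tau)|\to b|\psi(\tau)|$ locally uniformly.*

*Proof.* The integral converges when $r\|A\|<\frac12$, and direct evaluation gives the formula for $t\ge rL$. Integrating by parts $d-1$ times gives
$$x(r\tau)=\sum_{j=1}^{d-1}r^{-j}\psi^{(j)}(\tau)A^{d-1-j}Bv-\int_\tau^\infty e^{rA(\tau-\sigma)}A^{d-1}Bv\,\psi'(\sigma)\,d\sigma .$$
The sum lies in $\ker C$ and vanishes at $\tau=0$. The last term, with its sign, tends to $\psi(\tau)A^{d-1}Bv$ locally uniformly. ∎

### C. The fastest passage over the threshold

Now let the plant have a single input, and define
$$P_r(s)=r^n\det\big(\tfrac srI-A\big),\qquad Z_r(s)=\tfrac{r^{n-d}}{b}\,C\operatorname{adj}\big(\tfrac srI-A\big)B .$$
As $r\to0$, these polynomials tend to $s^n$ and to $s^{n-d}CA^{d-1}B/b$. For any smooth $W$, put $w(t)=W(t/r)$. The pair
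$$x=\operatorname{adj}(\partial I-A)Bw,\qquad u=\det(\partial I-A)w\tag{9}$$
solves (4). With $\rho_W$ formed from $(P_r,Z_r)$, it satisfies
$$|u(t)|/|y(t-r)|=\rho_W(t/r)/(br^d).\tag{10}$$

Write $G(s)=bs^{-d}\mathcal E(1/s)$, where $\mathcal E(\zeta)=CA^{d-1}(I-\zeta A)^{-1}B/b$ is analytic near $0$ and $|\mathcal E(0)|=1$. The function $F$ associated with $(P_r,Z_r)$ is
$$F_r(\gamma)=\gamma^de^{-\gamma}/|\mathcal E(-r/\gamma)| .$$
On $[\frac12,\infty)$ we have $(\log F_r)''=-(d+O(r))/\gamma^2$. For small $r$, the function $F_r$ therefore has a unique maximizer $\gamma_r$ there, and $\gamma_r\to d$. Define
$$\kappa(r)=\frac{F_r(\gamma_r)}{br^d}=\max_{\gamma\ge1/2}\frac{e^{-\gamma}}{|G(-\gamma/r)|}.\tag{11}$$
For a scalar output, $\kappa(r)$ is the size of the constant gain at which (4)–(5) has a double real characteristic root near $-d/r$.

**Lemma 5.** *For each $\delta\in(0,\frac12]$ there are $r_\delta,\xi_\delta,L_\delta>0$ with the following property. If $r\le r_\delta$ and $0<\xi\le\xi_\delta$, there is a smooth $W$, equal to $e^{-\tau/2}$ for $\tau\le0$ and to $0$ for $\tau\ge\frac{\pi}{(1-\delta)\xi}+L_\delta$, such that*
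$$\rho_W<F_r(\gamma_r)\Big(1+\frac{(1+\delta)\xi^2}{2d}\Big)\quad\text{on }\operatorname{supp}W .$$

*Proof.* See Appendix B. ∎

## IV. Main results, application to extremum seeking and discussion

### A. Main results

**Theorem 1.** *For every controllable and observable plant (4) and every $T>0$,*
$$\lim_{r\to0}r^d\Lambda(r,T)=\frac{(d/e)^d}{\|CA^{d-1}B\|}.$$
*The upper bound is achieved with smooth periodic gains. The lower bound holds for arbitrary feedback with memory $r$, in the following sense. Suppose that a solution with history $e^{At}x_0$, $x_0\ne0$, vanishes for all large $t$ and satisfies*
$$|u(t)|\le\Lambda\max_{t-r\le s\le t}|y(s)|,\qquad t\ge0.$$
*Then $\Lambda\ge(1-O(r))\,(d/(er))^d/b$, where $O(r)$ depends only on the plant.*

*Proof. Lower bound.* Put $u=0$ for $t<0$. Since $x$ and $u$ eventually vanish,
$$y(t)=-\int_0^\infty Ce^{-As}B\,u(t+s)\,ds.\tag{12}$$
The number $w=\sup_{t\ge-r}e^{dt/r}|y(t)|$ is finite, and it is positive by observability. We have $|u(t)|\le\Lambda we^de^{-dt/r}$. Inserting this in (12) and expanding the exponential gives, for $r\|A\|<d$,
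$$1\le\Lambda e^d\sum_{j\ge d}\|CA^{j-1}B\|\,(r/d)^j=\Lambda b\,(er/d)^d(1+O(r)).$$

*Upper bound.* Fix $\lambda>(d/e)^d=\max_{\gamma\ge0}\gamma^de^{-\gamma}$. Take $\psi$ from Lemma 1(a) with $P=s^d$ and $Z=1$. The strict inequality $|\psi^{(d)}(\tau)|<\lambda\psi(\tau-1)$ holds on the compact set $\operatorname{supp}\psi^{(d)}$. Hence, for small $r$, the motion of Lemma 4 is $\lambda/(br^d)$-admissible. It annihilates a state $x_r\to A^{d-1}Bv$ in time $O(r)$.

Precede it by a motion from Lemma 3 with $S=T/(2n)$. That motion is also $\lambda/(br^d)$-admissible for small $r$, since a nonregular plant has $d=1$. The two motions agree on the interval of length $r$ before the junction, so their concatenation is admissible. Lemma 2 gives a gain that settles the plant by time $T/2+O(r)\le T$. ∎

The leading term involves neither the deadline nor the order of the plant. The next theorem shows where they enter.

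**Theorem 2.** *Let (4) be controllable and observable with a single input. Assume that $d\ge2$, or $\operatorname{rank}C\ge2$, or $n=1$. Let $\kappa(r)$ be given by (11).*

*(i) There is $r_0>0$ such that, for $r\le r_0$, a gain with $\sup\|K\|\le\Lambda$ can settle the plant by some finite time if and only if $\Lambda>\kappa(r)$.*

*(ii) For every fixed $T>0$, as $r\to0$,*
$$\Lambda(r,T)=\kappa(r)\Big(1+\frac{n^2\pi^2}{2d}\,\frac{r^2}{T^2}+o(r^2)\Big).$$

*In both parts the upper bounds are achieved with smooth periodic gains.*

For the lower bound we show that the inputs of a settling feedback form an $n$-dimensional space of signals that, after exponential weighting, are concentrated at low frequency. Such a space cannot fit in a short interval.

*Proof. Step 1: a frequency-domain inequality.* Let $K$ settle the plant by time $T$, with $\sup\|K\|\le\Lambda$. Start from the free motion $e^{At}x_0$, $t\le0$. Since $B$ is a nonzero column, $u$ is supported in $[0,T]$. The map $x_0\mapsto u$ is linear, and it is injective because $x_0=-\int_0^Te^{-As}Bu(s)\,ds$.

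Put $U(\tau)=e^{\gamma_r\tau}u(r\tau)$ and $Y(\tau)=e^{\gamma_r\tau}y(r\tau)$. For small $r$ we have $\gamma_r/r>\|A\|$. Then (12) shows that $Y\in L^2$ and that the unitary Fourier transforms satisfy
$$\widehat Y(\xi)=G\big((i\xi-\gamma_r)/r\big)\widehat U(\xi).$$
By (5), $\|U\|_2\le\Lambda e^{\gamma_r}\|Y\|_2$. With $\mu=1-\kappa(r)^2/\Lambda^2$, this reads
$$\int q|\widehat U|^2\le\mu\|U\|_2^2,\qquad q(\xi)=1-\frac{|G((i\xi-\gamma_r)/r)|^2}{|G(-\gamma_r/r)|^2}.\tag{13}$$

The function $\xi\mapsto\log|\mathcal E(r/(i\xi-\gamma_r))|^2$ is even. It and its second derivative are $O(r)$, uniformly in $\xi$. It therefore differs from its value at $0$ by $O(r)\min\{\xi^2,1\}$. For a constant $c$ depending only on the plant, it follows that
$$q(\xi)\ge1-(1+\xi^2/\gamma_r^2)^{-(1-cr)d}.\tag{14}$$
For small $r$ the right side is positive when $\xi\ne0$. So (13) forces $\mu>0$, which is the necessity in (i).

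*Step 2: counting dimensions.* The right side of (14) increases with $|\xi|$ and equals $(1+o(1))\xi^2/d$ as $(r,\xi)\to0$. Given $\delta\in(0,1)$, there is thus $\ell>0$ such that, for all small $r$ and all $\xi$,
$$q(\xi)\ge\tfrac{1-\delta}{d}\,q_0(\xi),\qquad q_0(\xi)=\min\{\xi^2,4/\ell^2\}.$$
Let $V(\tau)=\frac1\ell\int_{\tau-\ell}^\tau U$. This function belongs to $H_0^1(0,T/r+\ell)$. We have $|\widehat V|^2=\sigma|\widehat U|^2$, where $\sigma(\xi)=\sin^2(\ell\xi/2)/(\ell\xi/2)^2$ satisfies $\xi^2\sigma\le q_0$ and $1-\sigma\le\ell^2q_0/4$. With $\mu'=d\mu/(1-\delta)$, inequality (13) gives
$$\|V'\|_2^2\le\mu'\|U\|_2^2,\qquad\|V\|_2^2\ge(1-\ell^2\mu'/4)\|U\|_2^2 .$$

Choose $x_0\ne0$ so that $V$ is orthogonal to the first $n-1$ sine modes of its interval. Then $\|V'\|_2\ge\frac{n\pi}{T/r+\ell}\|V\|_2$, and so
$$\mu'\ge\Big(\frac{n\pi}{T/r+\ell}\Big)^2\Big(1-\frac{\ell^2\mu'}4\Big).$$
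Hence $\mu'\ge(1-o(1))n^2\pi^2r^2/T^2$, uniformly in $K$. Since $\Lambda/\kappa(r)=(1-\mu)^{-1/2}\ge1+\mu/2$ and $\delta$ is arbitrary, the lower bound in (ii) follows.

*Step 3: construction.* Fix $\lambda$ with $2^{-d}e^{-1/2}<\lambda<(d/e)^d$. Take $\psi$ from Lemma 1(b) with $P=s^d$ and $Z=1$. For small $r$, the motion of Lemma 4 is admissible on $[0,r(L+1)]$ with gain $\lambda/(br^d)<\kappa(r)$.

For $t\ge rL$ this motion has the form (9), with $w$ a nonzero multiple of $e^{-t/(2r)}$. From time $r(L+1)$ on, continue it with the matching multiple of the translated function $W$ of Lemma 5. Precede it by a motion from Lemma 3 of fixed duration $S$, whose gain is bounded and hence below $\kappa(r)$ for small $r$. If $n=1$, no steering is needed.

By (10) and Lemma 2, we obtain a smooth periodic gain with
$$\|K\|<\kappa(r)\Big(1+\frac{(1+\delta)\xi^2}{2d}\Big),\qquad\text{settling time}\le n\Big(S+\frac{\pi r}{(1-\delta)\xi}+O(r)\Big).$$
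The required smallness of $r$ and the $O(r)$ term do not depend on $\xi$. For (i), fix $\delta$ and $S$, and take $\xi$ small. For (ii), take $S=\delta T/(2n)$ and $\xi=n\pi r/((1-\delta)^2T)$. The settling time is then at most $T$ for small $r$, and $\delta$ is arbitrary. ∎

### B. The exact gain region of KHV PT-ES

Consider continuous gains $k_0,k_1,k_2$ that do not depend on $\omega$. The convergence property in [1, Theorem 1] implies the following one.

**(PT)** There is $T<\infty$ such that, for every continuous initial history of $(\hat\theta,z,\hat H)$ close enough to $(\theta^\star,0,H^\star)$, every $\nu>0$ and every $\bar T>T$, the solution of (1) satisfies $|\hat\theta-\theta^\star|\le\nu$ on $[T,\bar T]$ for all large $\omega$.

The next result needs no smallness of the delay.

**Theorem 3.** *Let $r>0$, $0\le D\le r$ and $\Lambda_0,\Lambda_1,\Lambda_2\ge0$. Gains with $|k_i|\le\Lambda_i$ for which (1) has property (PT) exist if and only if*
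$$r^2\Lambda_0+r\Lambda_1\gamma>\gamma^2e^{-\gamma}\ \text{ for all }\gamma\ge0,\qquad\text{and}\qquad2r\Lambda_2>1/e.\tag{15}$$
*If (15) holds, there are smooth periodic gains within these bounds and a time $T$, both independent of the map, with the following stronger property. For every compact set of initial values $(\hat\theta(0),z(0),\hat H(0))$ in $\{\hat H<0\}$ and every $\nu>0$, there is $\bar\omega$ such that*
$$|\hat\theta(t)-\theta^\star|\le\nu\qquad\text{for all }t\ge T\text{ and all }\omega>\bar\omega .$$

*Proof.* We use averaging on compact intervals [17], in this form. If a solution of (3) has $\hat H<0$ on $[0,\bar T]$, the corresponding solution of (1) converges to it uniformly there as $\omega\to\infty$. The convergence is uniform in the dither phase and over compact sets of such histories. Indeed, while the solutions stay in a compact subset of $\{\hat H<0\}$, they are equi-Lipschitz. By the Riemann–Lebesgue lemma every uniform limit solves (3), whose solutions are unique.

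*Necessity of the first condition.* Take the constant history $\tilde\theta=\theta_0\ne0$, $z=0$, $\tilde H=0$, with $\theta_0$ small. By (PT), the solution of (3) vanishes for $t\ge T$. If $\Lambda_0=0$ it would be constant, so $\Lambda_0>0$. This is the condition at $\gamma=0$.

For $\gamma>0$, put $u=\dot z$, which is nonzero and compactly supported. Let $w=\max_{t\ge0}e^{\gamma t/r}|u(t)|$. Backward integration gives, for $t\ge-r$,
$$|z(t)|<\tfrac r\gamma we^{-\gamma t/r},\qquad|\tilde\theta(t)|<\tfrac{r^2}{\gamma^2}we^{-\gamma t/r}.$$
At a point where the maximum is attained, (3) yields $1<e^\gamma(r^2\Lambda_0/\gamma^2+r\Lambda_1/\gamma)$, as required.

*Necessity of the second condition.* Suppose $2r\Lambda_2\le1/e$. By (6), the solution of $\dot\varphi=-k_2(t)\varphi(t-2r)$ with history $1$ stays positive. Keep the above histories of $\tilde\theta$ and $z$, and start from $\tilde H=cH^\star$ with $c>0$. The fraction in (3) is then $c\varphi/(1+c\varphi)$.

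The equation for $(\tilde\theta,z)$ is linear, with coefficients holomorphic in $\operatorname{Re}c>0$. So $\tilde\theta(T)$ is holomorphic in $c$. By (PT) it vanishes for small $c>0$, and hence for all $c>0$. As $c\to\infty$, the fraction tends to $1$ uniformly on $[0,T]$. The solution of the limiting equation is the constant $\theta_0\neq0$, a contradiction.

*Sufficiency: the gains.* Consider the auxiliary plant $\ddot p=u$, $y=\Lambda_0p-\Lambda_1\dot p$. Apply Lemma 1(a) with $P=s^2$, $Z=r^2\Lambda_0-r\Lambda_1s$ and $\lambda=1$. The motion $p(t)=\psi(t/r)$ is $1$-admissible, so every state at rest can be annihilated.

Any other free motion has the form $p_1(t-t_*)$ with $p_1\neq0$. It is brought to rest by $p(t)=p_1R\,\chi_1((t-t_*)/R)$ with $R$ large. Here $\chi_1$ is smooth, nondecreasing, the identity on $(-\infty,1]$ and constant on $[2,\infty)$. This motion is admissible, because $u=O(1/R)$ while $|y(t-r)|\ge|p_1|\Lambda_0R-O(1)$ on $\operatorname{supp}u$. Lemma 2 now gives a settling gain with $|K|<1$. Put $k_0=-\Lambda_0K$ and $k_1=\Lambda_1K$.

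Next take $\psi_2$ from Lemma 1(a) with $P=s$, $Z=1$ and $\lambda=2r\Lambda_2$. With $\sigma=t/(2r)-1$, put $k_2(t)=-\psi_2'(\sigma)/(2r\psi_2(\sigma-1))$ for $\sigma\in\operatorname{supp}\psi_2'$, and zero elsewhere. In (3) this gives $\tilde H(t)=\tilde H(0)\psi_2(\sigma)$.

Keep one period of $k_0,k_1$, and delay it so that all three gains vanish on $[0,2r]$. Pad them with zeros to a common length $S$, and repeat periodically.

*Sufficiency: convergence.* In (3), $\hat H$ stays between $\hat H(0)$ and $H^\star$, and equals $H^\star$ for $t\ge S$. The second period then settles $(\tilde\theta,z)$. Thus $X=(\tilde\theta,z,\tilde H)$ vanishes for $t\ge T:=2S$.

Assume $\nu<|H^\star|$, and enlarge the compact set to contain the ball $|X|\le\nu$. The gains vanish for the first $2r$ units of each period. So the solution of (1) after time $jS$ depends only on $X(jS)$ and the dither phase. By averaging, for all large $\omega$ and every phase, $|X|\le\nu$ on $[2S,4S]$. In particular, $X(2S)$ lies in the compact set again. Restarting at $2S,4S,\dots$ with the same $\bar\omega$ gives $|X(t)|\le\nu$ for all $t\ge2S$. ∎

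### C. Discussion on the main results

Our gains are smooth, but they vanish on intervals, like the pulses of [1]. One might hope to use a trigonometric polynomial instead. This is impossible at any amplitude.

**Theorem 4.** *Let $A_0,\dots,A_k$ be real-analytic matrix functions with a common period, and let $r_1,\dots,r_k>0$. There is no $T$ such that all solutions of*
$$\dot x(t)=A_0(t)x(t)+\sum_{i=1}^kA_i(t)x(t-r_i),\qquad t\ge0,$$
*with continuous initial histories vanish for $t\ge T$.*

*Proof.* We may assume $k\ge1$. For $\varepsilon\in[0,1]$, replace $A_i$ by $\varepsilon^{r_i}A_i$ for $i\ge1$. Let $\mathcal S$ be the discrete set of finite sums of the delays, including $0$. By the method of steps, the fundamental solution is
$$X_\varepsilon(t,s)=\sum_{p\in\mathcal S,\ p\le t-s}\varepsilon^p\,\Phi_p(t,s).$$
Here $\varepsilon^0=1$, $\Phi_0$ is the transition matrix of $A_0$, $\Phi_p=0$ for $p\notin\mathcal S$, and
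$$\Phi_p(t,s)=\sum_{i\ge1}\int_{s+p}^t\Phi_0(t,\sigma)A_i(\sigma)\Phi_{p-r_i}(\sigma-r_i,s)\,d\sigma\qquad(p>0).$$
Each $\Phi_p$ is real-analytic on $\mathbb R^2$.

Suppose $T$ exists. By periodicity, $X_1(t,s)=0$ whenever $t-s$ exceeds some constant. Every sufficiently long partial sum of the $\Phi_p$ then vanishes on an open strip, and hence identically. So only finitely many $\Phi_p$ are nonzero. The analytic kernel $\tilde X_\varepsilon=\sum_p\varepsilon^p\Phi_p$ equals $X_\varepsilon$ for large $t-s$, and $\tilde X_1=0$.

The solution with history $\phi$ is
$$x(t)=X_\varepsilon(t,0)\phi(0)+\sum_{i\ge1}\varepsilon^{r_i}\int_0^{r_i}X_\varepsilon(t,\sigma)A_i(\sigma)\phi(\sigma-r_i)\,d\sigma .$$
Replacing $X_\varepsilon$ by $\tilde X_\varepsilon$ gives the unique analytic function $\tilde x$ on $\mathbb R$ that equals $x$ for large $t$. By analyticity, $\tilde x$ solves the equation everywhere.

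Let $\Pi_\varepsilon\phi$ be the restriction of $\tilde x$ to the initial interval. The solution starting from $\Pi_\varepsilon\phi$ is $\tilde x$ itself, so $\Pi_\varepsilon^2=\Pi_\varepsilon$. These projections are norm-continuous in $\varepsilon$, with $\Pi_0\ne0$ and $\Pi_1=0$. This is impossible, because the norm of a projection is either $0$ or at least $1$. ∎

The results have three limitations.

- Theorem 2 excludes single-input plants with $d=1$, $\operatorname{rank}C=1$ and $n\ge2$. Its lower bounds hold for them, but our steering may have to reverse the sign of $y$, which takes further passages over the threshold.
- In Theorem 3, the time $T$ depends on $r$ and on the gain bounds, and $\bar\omega$ is not quantified.
- We minimize the peak gain only. We make no claim about transient size or sensitivity to errors in the plant model.

## V. Numerical examples

The values below are evaluated from the formulas; no simulation is involved.

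### A. Single and double integrators

Theorem 2 gives the following table. The last column omits $o(r^2)$.

| Plant | Measured | $\kappa(r)$ | $\Lambda(r,T)/\kappa(r)$ |
|---|---|---|---|
| $\dot p=u$ | $p$ | $1/(er)$ | $1+\pi^2r^2/(2T^2)$ |
| $\ddot p=u$ | $p$ | $4/(er)^2$ | $1+\pi^2r^2/T^2$ |
| $\ddot p=u$ | $(p,\dot p)$ | $(1+O(r^2))/(er)$ | $1+2\pi^2r^2/T^2$ |

By time scaling, the thresholds in the first two rows are exact for every $r$. For the third plant, the pulses of [1] settle in a few delays with a gain of order $r^{-2}$. For a fixed deadline, order $r^{-1}$ is necessary and sufficient.

### B. Scalar static map with delayed measurement

The curved boundary of the first condition in (15) comes from the tangents to $\gamma^2e^{-\gamma}$:
$$(r^2\Lambda_0,\ r\Lambda_1)=e^{-\gamma}\big(\gamma^2(\gamma-1),\ \gamma(2-\gamma)\big),\qquad1\le\gamma\le2 .$$
It runs from $(0,0.368)$ through $(0.251,0.167)$ to $(0.541,0)$. By (2), the design of [1] lies at $(6.283,4)$.

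If a longer settling time is accepted, the term in $z(t-r)$ can therefore be removed and the peak of $k_0$ divided by any factor below $\pi e^2/2\approx11.6$. The peak of $k_2$ can be divided by any factor below $2e\approx5.4$. With $k_1=0$ the first factor cannot be reached, and the second can never be reached.

## VI. Conclusion

Replacing a singular gain by a short delay $r$ costs a gain asymptotic to $(d/(er))^d/\|CA^{d-1}B\|$. For the single-input plants of Theorem 2, we found the exact threshold at small delays and the second-order cost of the deadline. For scalar KHV PT-ES on quadratic maps, we found the exact gain region. The second-order term remains open for the remaining single-input plants and for plants with several inputs.

## Appendix

### A. Proof of Lemma 3

By compactness of the unit sphere, it suffices to treat initial states $x_0'$ in a neighborhood of a fixed unit vector $x_0$.

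*A reference trajectory.* By observability and analyticity, there are disjoint closed intervals $I_0,I,I_1\subset(0,S)$, in this order and of positive length, with $Ce^{At}x_0\ne0$ on $I_0$ and $Ce^{A(t-S)}x_*\ne0$ on $I_1$. By controllability, smooth inputs supported in any one of them produce any displacement of the state, and can be chosen linear in the displacement.

Choose an input supported in $I$ that steers $x_0$ to $x_*$ at time $S$, and let $\bar x$ be its trajectory. If $\operatorname{rank}C\ge2$, take the input smooth. Otherwise take finitely many impulses $c_i$ at distinct times $t_i$. This is possible because the ranges of $e^{-At}B$, $t\in I$, span $\mathbb R^n$.

For small $\zeta\in\mathbb R^n$, add small smooth inputs on $I_0$ and $I_1$ that change the trajectory to $\bar x(t)+e^{At}\zeta$ between these intervals and preserve its endpoints. The output stays nonzero on $I_0\cup I_1$. For almost every $\zeta$, the following also holds.

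- If $\operatorname{rank}C\ge2$, then $y\ne0$ on $I$. The excluded values $\zeta=e^{-At}(k-\bar x(t))$, with $(t,k)\in I\times\ker C$, form the smooth image of a set of dimension at most $n-1$.
- If $\operatorname{rank}C=1$, then $y(t_i^\pm)\ne0$ for all $i$. The excluded values lie in finitely many hyperplanes.

Fix such a $\zeta$.

*Regular plants.* If $\operatorname{rank}C=1$ and $d\ge2$, then $CB=0$, so the impulse response is continuous at time zero. Replacing the impulses by fixed narrow smooth bumps therefore changes $y$ uniformly little. Correct the small terminal error on $I_1$.

In both regular cases we now have a smooth input, supported in a compact subset of $(0,S)$ that contains $I_1$ and on which $y\ne0$. Changing the endpoints to $x_0'$ and $x_r$ needs another small correction on $I_1$. For small $r$, the input is bounded and $|y(t-r)|$ is bounded away from zero on that set. This gives a gain bound independent of $r$.

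*Nonregular plants.* Here $d=1$, and we may identify $y$ with a scalar. For each impulse $c_i$ we construct a smooth compactly supported $U_i$, with $\int U_i=c_i$, such that $Y_i(\tau)=y(t_i^-)+CB\int_{-\infty}^\tau U_i$ satisfies
$$|U_i(\tau)|<(\lambda/b)\,|Y_i(\tau-1)|\quad\text{on }\operatorname{supp}U_i.\tag{16}$$
The construction has stages, separated by waits of one unit.

First apply the component of $c_i$ in $\ker CB$ slowly. This leaves $Y_i$ constant. For the rest use $U_i=Y_i'\,(CB)^\top/b^2$, so that (16) becomes $|Y_i'(\tau)|<\lambda|Y_i(\tau-1)|$.

If $y(t_i^-)$ and $y(t_i^+)$ have opposite signs, follow a translate of $y(t_i^-)\big((1+\epsilon)\psi-\epsilon\big)$. Here $\psi$ comes from Lemma 1(a) with $P=s$ and $Z=1$. The strict inequality on the compact set $\operatorname{supp}\psi'$ persists for small $\epsilon>0$, and the sign of $Y_i$ is reversed. Finally, move $Y_i$ slowly to $y(t_i^+)$ without changing its sign.

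Replace each impulse by $r^{-1}U_i((t-t_i)/r)$ and start from $x_0'$. For bounded $\tau$,
$$y(t_i+r\tau)=Y_i(\tau)+O(r+|x_0'-x_0|).$$
Away from the pulses, the state differs from the reference by the same order. A small correction on $I_1$ gives $x(S)=x_r$. By (16), the pulses are $\lambda/(br)$-admissible for small $r$ and $|x_0'-x_0|$. The inputs on $I_0\cup I_1$ need only a bounded gain. ∎

### B. Proof of Lemma 5

Take $r$ small enough that $|\gamma_r-d|\le\frac18$. Fix $\beta>d+1$ so large that the bound (8) for $(P_r,Z_r)$ is below $F_r(\gamma_r)$ for all small $r$. Fix a smooth nondecreasing $\chi$ that equals $\frac12$ on $(-\infty,0]$, the identity on $[\frac34,d+1]$, and $\beta$ on $[\beta+1,\infty)$.

Let $0<\xi\le\alpha\le\alpha_0\le\frac1{16}$, with $\alpha_0$ and $\alpha$ chosen below. Define $g(\tau)$ by
$$g'=h(g):=(1-\delta)\Big(\xi^2+\frac{\alpha^2g^2}{\alpha^2+g^2}\Big),\qquad g(0)=-\gamma_r .$$
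Put $\gamma=\chi(\gamma_r+g)$ and $W=\exp(-\int_0^\tau\gamma)$. One unit after $\gamma_r+g$ reaches $\beta+1$, cut $W$ off as in Lemma 1. The cut-off is covered by (8).

*Duration.* We have
$$\frac{1-\delta}{h(g)}\le\frac1{\xi^2+g^2}+\frac1{\alpha^2}.$$
Integrating in $g$ shows that $W$ vanishes for $\tau\ge\frac\pi{(1-\delta)\xi}+L_\delta$, with $L_\delta=2(\beta+1)/\alpha^2+2$.

*Derivative bounds.* Put $m=(\xi^2+g^2)^{1/2}$. For $j\ge1$,
$$|g^{(j)}|\le C_j\min\{\alpha,m\}^{j+1},\tag{17}$$
with absolute constants $C_j$. Indeed, $g^{(j)}$ is a sum of products of $j$ factors $h^{(i)}(g)$ whose orders add up to $j-1$. We always have $h^{(i)}=O(\alpha^{2-i})$. When $m\le\alpha$ we also have $h^{(i)}=O(m^{2-i})$, using $h\le m^2$ and $|h'|\le2m$ for $i=0,1$. This proves (17). Moreover $|m'|\le g'\le m$, so $m$ changes by at most a factor $e$ on a unit interval.

*Near the maximum: $|g(\tau)|\le\alpha_0$.* On $[\tau-1,\tau]$ we have $\gamma=\gamma_r+g$. Write $W=e^{-\gamma_r\tau}\varphi$. Then $\varphi'=-g\varphi$ and $\varphi''=(g^2-g')\varphi$. By (17), each higher derivative is $O(m(\tau)^3\varphi(\tau))$ on this interval.

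Let $R(s)$ be either $P_r(s)$ or $e^{-s}Z_r(s)$, where $e^{-\partial}$ denotes the unit delay. Taylor's formula at $\tau$, with $s_0=-\gamma_r$, gives
$$\begin{aligned}\frac{R(\partial)W}{W}&=R(s_0)-R'(s_0)g+\tfrac12R''(s_0)(g^2-g')+O(m^3)\\&=R(-\gamma)-\tfrac12R''(s_0)g'+O(m^3).\end{aligned}$$
Take norms and divide the two expansions. Since $F_r'(\gamma_r)=0$,
$$\rho_W/F_r(\gamma_r)=1-a_rg^2+c_rg'+O(m^3).\tag{18}$$
The remainder is uniform in $\alpha_0,\alpha,\xi,\delta$ and small $r$. With $R=e^{-s}Z_r$, the coefficients are
$$a_r=-\frac{F_r''(\gamma_r)}{2F_r(\gamma_r)},\qquad c_r=\frac12\Big(\frac{\langle R,R''\rangle}{|R|^2}-\frac{P_r''}{P_r}\Big)(s_0).$$
As $r\to0$,
$$a_r\to\frac1{2d},\qquad c_r\to\frac12\Big(\frac{n^2-n+d}{d^2}-\frac{n^2-n}{d^2}\Big)=\frac1{2d}.$$

Substituting $g^2=m^2-\xi^2$ and $g'\le(1-\delta)m^2$ in (18) gives
$$\rho_W/F_r(\gamma_r)\le1+a_r\xi^2-\big(a_r-(1-\delta)c_r\big)m^2+O(m^3).$$
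Choose $r_\delta$ so that $a_r<(1+\delta)/(2d)$ and $a_r-(1-\delta)c_r\ge\delta/(4d)$ for $r\le r_\delta$. Since $m\le2\alpha_0$, a small $\alpha_0$, depending only on $\delta$ and the plant, makes the negative term absorb the remainder. This gives the required bound.

*Away from the maximum: $|g(\tau)|\ge\alpha_0$.* Here $\gamma\in[\frac12,\beta]$ and $|\gamma-\gamma_r|\ge\alpha_0$. By the uniform strict concavity of $\log F_r$, we have $F_r(\gamma)\le F_r(\gamma_r)-\eta_0$, with $\eta_0>0$ independent of $\alpha$, $\xi$ and small $r$. By (7) and (17), $\rho_W=F_r(\gamma)+O(\alpha^2)$. Choose $\alpha$ so small that $\rho_W<F_r(\gamma_r)$, and put $\xi_\delta=\alpha$. ∎

## References

[1] N. Espitia, J. I. Poveda and M. Krstic, "Prescribed-time Newton extremum seeking using delays and time-periodic gains," arXiv:2502.05464, 2025.

[2] Y. Song, Y. Wang, J. Holloway and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

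[3] C. T. Yilmaz and M. Krstic, "Prescribed-time extremum seeking for delays and PDEs using chirpy probing," *IEEE Trans. Autom. Control*, 2024.

[4] O. F. Abdel Aal, J. Chen, J. Viola and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[5] E. Winston and J. A. Yorke, "Linear delay differential equations whose solutions become identically zero," *Rev. Roumaine Math. Pures Appl.*, vol. 14, 1969.

[6] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[7] I. Karafyllis, "Finite-time global stabilization by means of time-varying distributed delay feedback," *SIAM J. Control Optim.*, vol. 45, 2006.

[8] T. Insperger, "Act-and-wait concept for continuous-time control systems with feedback delay," *IEEE Trans. Control Syst. Technol.*, vol. 14, 2006.

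[9] B. Zhou, W. Michiels and J. Chen, "Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[10] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026.

[11] R. D. Driver, "Linear differential systems with small delays," *J. Differential Equations*, vol. 21, 1976.

[12] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations*. Oxford University Press, 1991.

[13] M. Kac, W. L. Murdock and G. Szegő, "On the eigenvalues of certain Hermitian forms," *J. Rational Mech. Anal.*, vol. 2, 1953.

[14] H. Widom, "Extreme eigenvalues of translation kernels," *Trans. Amer. Math. Soc.*, vol. 100, 1961.

[15] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Commun. Math. Phys.*, vol. 74, 1980.

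[16] J. Sieber, "Generic stabilizability for time-delayed feedback control," arXiv:1508.05671, 2015.

[17] J. K. Hale and S. M. Verduyn Lunel, "Averaging in infinite dimensions," *J. Integral Equations Appl.*, vol. 2, 1990.
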